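# Learning Lambek grammars and their Montague semantics from logical forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid Lambek grammars cannot be learnt from strings. Bonato and Retoré showed that they can be learnt from proof frames, but observed that no learner is likely to be given such structures, and that it was unclear how to replace them with semantic information.

We show that Lambek grammars are learnable, together with their Montague semantics, from sentences paired with their logical forms. The examples contain no parse structure, no word types and no alignment between words and meanings. When the categories and their types range over a finite set, learning succeeds for arbitrary simply typed lexical meanings, with no bound on the number of senses of a word. When only the order of the types and the lexical ambiguity are bounded, it succeeds provided the meanings obey a semantic form of Lambek's ban on empty antecedents.

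These conditions are sharp. Five natural restrictions on a lexicon define thirty-two families of grammars, and we prove that exactly eight are learnable. The proof also yields a compactness theorem for higher-order matching.

## 1 Presentation

Two arguments are commonly put forward in favour of categorial grammars:

1. A parse is a λ-term, from which the meaning of the sentence is computed.
2. A grammar is a lexicon, which one may hope to learn from positive examples.

For basic categorial grammars, the second argument rests on the algorithm of Buszkowski and Penn [BP90] and on Kanazawa's theorem that $k$-valued grammars are learnable from strings [Ka98]. Hypothetical reasoning, which gives the first argument much of its force, undermines the second. Rigid Lambek grammars are unlearnable from strings [FL02], as are their non-associative and commutative variants [BF03, CF03].

Bonato and Retoré [BR13] recovered learnability by taking as examples *proof frames*, that is, proof nets whose atoms are unnamed. They regarded this amount of structure as the main weakness of the approach. They also located the obstacle: a discharged hypothesis need not be tied to any word, so a sentence has infinitely many possible frames. A child has semantic information instead, and they left open how such information could be used.

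The idea that grammar is acquired from sentences and their meanings is known as semantic bootstrapping [Pi84]. It underlies practical systems that induce a categorial lexicon from logical forms [ZC05, KGZS12], but these come without a convergence theorem. Formal studies give the learner more, or ask for less:

- the semantic type of each word is supplied in [DTT03];
- the term that combines the words is supplied in [Fu05];
- only word meanings are sought in [Ka01];
- the grammars must satisfy distributional conditions in [YK11, Yo12].

Here an example is a string of words together with the normal form of one of its meanings. Both the categories and the λ-terms of the words are unknown. Normalisation hides a great deal: a word may erase or copy the meaning of another, and an arbitrarily large lexical term may leave no trace in a given logical form.

We consider five restrictions: bounds on the *order* of types, on their *valency*, on the number of *base categories* and on lexical *ambiguity*, and a non-vacuity condition called *anchoring*. We prove that a set of restrictions ensures learnability if and only if it includes one of the following:

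- order, valency and base categories;
- order, valency and ambiguity;
- order, ambiguity and anchoring.

In the first two cases the lexical meanings are unrestricted. In the third the categories may be arbitrarily large, and the same grammars are unlearnable from strings. To our knowledge, these are the first convergence theorems for learning the syntax and the lexical semantics of Lambek grammars from such data.

Some tools come from elsewhere. Counting constants together with duplications, and separating productive from unproductive uses of a term, are ideas of Parys [Pa16, Pa19], who used them to estimate the size of normal forms. We need to recover normal forms exactly. To do so we split a term according to its uses, in the spirit of the type-directed transformations of [AK16]. We also use Statman's coding of terms by trees [St80], and Proposition 8 follows the pattern of Shinohara's argument for grammars with boundedly many rules [Sh94].

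**Sections 2, 3.** We recall Gold's model, then define the grammars and the restrictions.

**Sections 4, 5.** We show that a logical form bounds the anchored terms it is built from, and their types. We then decompose an arbitrary term into boundedly many anchored pieces.

**Sections 6, 7.** We give the learning algorithm and prove its convergence (Theorem 4).

**Section 8.** We construct limit points for all the remaining classes (Theorem 5).

**In the conclusion,** we discuss the product, other calculi and the limits of the result.

## 2 Identification in the limit: a short reminder

**Definition 1 ([Go67]).** A function $\phi$ from finite sequences of examples to grammars of a class $\mathcal G$ *learns* $\mathcal G$ when the following holds. For each $G\in\mathcal G$ and each enumeration $e_1,e_2,\dots$ of its language $L(G)$, the sequence $\phi(e_1,\dots,e_n)$ is eventually constant, and its final value generates $L(G)$.

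A class has a *limit point* when it generates languages $L_1\subsetneq L_2\subsetneq\cdots$ as well as their union.

**Theorem 1 ([Go67], see [Ka98]).** *No function, computable or not, learns a class with a limit point.*

## 3 Lambek grammars generating logical forms

### 3.1 Terms and grammars

We fix a finite vocabulary $\Sigma$, a finite set of base types containing $t$, and a finite signature $\Delta$ of typed constants, which may be of any order.

Terms are simply typed, and equality between them is βη-equality. We write $\mathrm{nf}(M)$ for the *long normal form* of $M$, which is reached by β-reductions and η-expansions. The *leaves* of $M$ are its occurrences of variables and constants, binders excluded, and $|M|$ is their number.

For $\tau=\sigma_1\to\cdots\to\sigma_m\to o$ with $o$ a base type, the *order*, *valency* and *size* are
$$\mathrm{ord}(\tau)=\max\{0,\,1+\mathrm{ord}(\sigma_i)\},\qquad \mathrm{val}(\tau)=\max\{m,\,\mathrm{val}(\sigma_i)\},\qquad \|\tau\|=1+\sum_i\|\sigma_i\|,$$
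where $i$ ranges from $1$ to $m$. Only finitely many types have order and valency below a given bound.

Categories are built with $\backslash$ and $/$ from an infinite supply of base categories, one of which is $\mathsf s$. A *typing* gives a type $p^*$ to each base category in use, with $\mathsf s^*=t$. It is extended by $(A\backslash B)^*=(B/A)^*=A^*\to B^*$.

Deductions start from axioms $x:A\vdash x:A$ and use the rules below, in which $\Gamma$ and $\Gamma'$ are non-empty.

$$\frac{\Gamma\vdash P:B/A\qquad \Gamma'\vdash Q:A}{\Gamma,\Gamma'\vdash PQ:B}\qquad\qquad \frac{\Gamma,x:A\vdash P:B}{\Gamma\vdash\lambda x.P:B/A}$$

$$\frac{\Gamma'\vdash Q:A\qquad \Gamma\vdash P:A\backslash B}{\Gamma',\Gamma\vdash PQ:B}\qquad\qquad \frac{x:A,\Gamma\vdash P:B}{\Gamma\vdash\lambda x.P:A\backslash B}$$

The *target* of a category is the base category it returns after receiving all its arguments. Up to equality of terms, deductions may be taken to be long normal [MR12, chapters 2 and 3]:

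- A deduction of a complex category ends with an introduction.
- A deduction of a base category $p$ selects a hypothesis with target $p$, called its *head*. The other hypotheses are split into consecutive non-empty segments, which derive the left and right arguments of the head.

Thus a sequent has finitely many terms up to equality, and they can be computed.

**Definition 2.** A *grammar* $G$ consists of a typing and a finite set of *entries* $(w,A,M)$, where $w\in\Sigma$, $A$ is a category, and $M$ is a closed long normal term of type $A^*$. Its language $L(G)$ is the set of pairs
$$\big(w_1\cdots w_n,\ \mathrm{nf}(R[M_1/x_1,\dots,M_n/x_n])\big)$$
such that each $(w_i,A_i,M_i)$ is an entry and $x_1:A_1,\dots,x_n:A_n\vdash R:\mathsf s$ is derivable.

We abbreviate the substituted term as $R[\vec M]$, and we display terms in η-short form when convenient. We write $L{\restriction}\ell$ for the set of pairs of $L$ whose string has length at most $\ell$. The set $L(G){\restriction}\ell$ is finite and computable from $G$ and $\ell$.

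### 3.2 Five restrictions

A *λI-term* is a term in which every λ binds at least one occurrence. A *linear combinator* is a closed term without constants in which every λ binds exactly one occurrence.

**Definition 3.** A term is *anchored* when it is a λI-term and none of its subterms, itself included, is a linear combinator.

Lambek's ban on empty antecedents says precisely that the term of a deduction is anchored. Definition 3 extends this condition to terms with constants and copying. Here are some entries, with $np^*=pp^*=e$ and $n^*=e\to t$.

| word | category | meaning | anchored |
|---|---|---|---|
| every | $(\mathsf s/(np\backslash\mathsf s))/n$ | $\lambda PQ.\,\forall(\lambda x.\,Px\Rightarrow Qx)$ | yes |
| poet | $n$ | $\mathbf{poet}$ | yes |
| likes | $(np\backslash\mathsf s)/np$ | $\lambda yx.\,\mathbf{like}\,x\,y$ | yes |
| himself | $((np\backslash\mathsf s)/np)\backslash(np\backslash\mathsf s)$ | $\lambda Rx.\,R\,x\,x$ | yes |
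| to | $pp/np$ | $\lambda x.\,x$ | no |
| rains | $np\backslash\mathsf s$ | $\lambda x.\,\mathbf{rain}$ | no |

A typical example is *every poet likes himself*, paired with $\forall(\lambda x.\,\mathbf{poet}\,x\Rightarrow\mathbf{like}\,x\,x)$. The learner is told of no connection between the word *poet* and the constant $\mathbf{poet}$.

**Definition 4.** Given an integer $k$, consider the following conditions on a grammar.

- $\mathsf{Ord}$: $\mathrm{ord}(A^*)\le k$ for every entry $(w,A,M)$.
- $\mathsf{Val}$: $\mathrm{val}(A^*)\le k$ for every entry $(w,A,M)$.
- $\mathsf{Base}$: at most $k$ base categories are used.
- $\mathsf{Amb}$: each word has at most $k$ entries.
- $\mathsf{Anch}$: the term of every entry is anchored.

For a set $X$ of these conditions, $\mathcal G(X,k)$ is the class of grammars that satisfy them all. A grammar with at most one entry per word is *rigid*.

## 4 Weight, anchored terms and logical forms

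A β-reduction may shorten a term, even an anchored one. We therefore use another measure.

**Definition 5.** The *weight* $\omega(M)$ is the number of leaves of $M$ minus its number of λs.

Hence $\omega(PQ)=\omega(P)+\omega(Q)$ and $\omega(\lambda x.P)=\omega(P)-1$. If $\mathrm{occ}(y)$ is the number of occurrences bound by $\lambda y$, then
$$\omega(M)=\#\{\text{occurrences of constants and free variables}\}+\sum_{\lambda y}(\mathrm{occ}(y)-1).\tag{1}$$
A λI-term thus has non-negative weight, and has weight $0$ exactly when it is a linear combinator. It is anchored exactly when all its subterms have weight at least $1$.

**Proposition 1.** *Anchored terms are closed under application, substitution, β-reduction and η-expansion. If $M$ is anchored, every subterm of $M$ has weight at most $|\mathrm{nf}(M)|$.*

*Proof.* Closure under application is clear. Let $P$ and $Q$ be anchored. A subterm of $P[Q/x]$ is either a subterm of $Q$, or is $P'[Q/x]$ for a subterm $P'$ of $P$. If $x$ occurs $m$ times in $P'$, then
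$$\omega(P'[Q/x])=\omega(P')+m(\omega(Q)-1)\ge\omega(P').$$
Since substitution preserves λI-terms, $P[Q/x]$ is anchored.

Let $\mu(M)$ be the largest weight of a subterm of $M$. Contract a redex $(\lambda x.P)Q$ in an anchored term, where $x$ occurs $m\ge1$ times in $P$. The reduct has the same free variables as the redex, so the whole term remains a λI-term. The weight of the redex, and of each subterm containing it, grows by $(m-1)(\omega(Q)-1)\ge0$. So the result is anchored.

Moreover, the subterms of $Q$ survive, those of $P$ lose no weight, and $\omega(\lambda x.P)<\omega(P)$. Hence $\mu$ does not decrease.

An η-expansion replaces $P$ with $\lambda x.Px$, which has the same weight. It adds the subterms $x$ and $Px$, of positive weight. It too preserves anchoring and does not decrease $\mu$. Therefore $\mu(M)\le\mu(\mathrm{nf}(M))\le|\mathrm{nf}(M)|$. ∎

**Proposition 2.** *If $M$ is anchored and has a subterm of type $\tau$, then $\mathrm{val}(\tau)<|\mathrm{nf}(M)|$.*

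*Proof.* We argue by induction on $\tau=\sigma_1\to\cdots\to\sigma_m\to o$, for all $M$ at once. Replace the subterm $Q$ of type $\tau$ with $\lambda y_1\dots y_m.\,Qy_1\cdots y_m$. The new term is anchored and has the same normal form. Its subterm $Qy_1\cdots y_m$ has weight at least $m+1$, so $m<|\mathrm{nf}(M)|$ by Proposition 1. The induction hypothesis applies to its subterms $y_i$, of types $\sigma_i$. ∎

**Proposition 3.** *Over a finite signature, there are finitely many closed long normal λI-terms of a given type and of bounded weight.*

*Proof.* Let $M$ be such a term, of type $\tau$, with $n$ leaves. Write $\|P\|$ for the size of the type of a term $P$. Each leaf $h$ is the head of exactly one subterm $M_h=\lambda y_1\dots y_m.\,hP_1\cdots P_q$ that is either $M$ itself or an argument. We have
$$\|M_h\|=1+\sum_i\|y_i\|,\qquad \|h\|=1+\sum_j\|P_j\|.$$
Summing over the leaves gives
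$$\sum_h\|M_h\|=n+\sum_{\lambda y}\|y\|,\qquad \sum_h\|h\|=n+\sum_h\|M_h\|-\|\tau\|.$$
Therefore, with $c$ ranging over the occurrences of constants,
$$2n=\|\tau\|+\sum_c\|c\|+\sum_{\lambda y}(\mathrm{occ}(y)-1)\|y\|.$$
Let $S$ bound the sizes of $\tau$ and of the types of the constants. By the subformula property, $\|y\|\le S$ for every bound variable $y$. By (1), $2n\le\|\tau\|+S\,\omega(M)$. So the number of leaves, the number of λs and the types of the variables are all bounded. ∎

The next proposition removes the obstacle noted in [BR13]. The words of a sentence do not bound its discharged hypotheses, but its logical form bounds the valency of every category involved.

**Proposition 4.** *Let $G$ satisfy $\mathsf{Anch}$. If an entry $(w,A,M)$ is used in generating $(u,N)$, then $\omega(M)\le|N|$ and $\mathrm{val}(A^*)<|N|$.*

*Proof.* The term $R$ of the deduction is linear. Each of its subterms is the term of a subdeduction, and so has a free variable. Thus $R$ is anchored, and so is $R[\vec M]$. The latter has $M$ as a subterm and $N$ as its normal form. Apply Propositions 1 and 2. ∎

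## 5 Removing vacuity: profiles and slots

Proposition 4 fails for arbitrary terms. The numeral $\lambda fx.f^nx$ reveals $n$ when it is applied to a constant, and reveals nothing when it is applied to the identity. We shall show that a type admits only finitely many such kinds of use, and that each use depends only on an anchored piece of the term.

### 5.1 Terms over trees

In this subsection there is a single base type $o$, and the constants are $\mathsf{node}:o\to o\to o$ and $\mathsf{leaf}:o$.

By induction on types, we define a finite set of *profiles* for each type. A profile has a finite ordered set of *slots*, and each slot has a type. When a variable $y$ is given a profile, we introduce a fresh variable $y^\gamma$ for each slot $\gamma$ of that profile, with the type of the slot.

**Definition 6.** Let $\tau=\sigma_1\to\cdots\to\sigma_m\to o$, and let $y_i$ be a variable of type $\sigma_i$. A *case* of $\tau$ is a tuple $\alpha=(\alpha_1,\dots,\alpha_m)$, where $\alpha_i$ is a profile of $\sigma_i$. Let $Y_\alpha$ be the list of all $y_i^\gamma$ with $\gamma$ a slot of $\alpha_i$.

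A *profile* of $\tau$ specifies, for each case $\alpha$, a sublist $U_\alpha$ of $Y_\alpha$ and one of two alternatives:

- $\alpha$ is a *slot*, whose type is that of the terms $\lambda U_\alpha.T$ with $T:o$;
- $\alpha$ has a *wiring* $K_\alpha=\lambda U_\alpha.T$, a long normal linear combinator whose body $T:o$ is anchored.

A *filling* $F$ of the profile gives each slot $\alpha$ a term $F_\alpha$ of its type. For the other cases we put $F_\alpha=K_\alpha$.

By Proposition 3 there are finitely many wirings of each type. Hence each type has finitely many profiles.

**Definition 7.** We define, by induction on types, a relation $M\lhd(\pi,F)$ between a closed term and a profile with a closed filling.

An *instance* $\theta$ of some variables with profiles chooses, for each variable $y$ of profile $\pi_y$, a closed term $Z$ and a closed filling $H$ with $Z\lhd(\pi_y,H)$. It acts as the substitution of $Z$ for $y$ and of $H_\gamma$ for each $y^\gamma$.

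We put $M\lhd(\pi,F)$ when, for every case $\alpha$ and every instance $\theta$ of $y_1,\dots,y_m$ with profiles $\alpha_1,\dots,\alpha_m$,
$$(M\,y_1\cdots y_m)\theta=(F_\alpha\,U_\alpha)\theta .$$
Here $F_\alpha\,U_\alpha$ is $F_\alpha$ applied to the variables of the list $U_\alpha$.

The type $o$ has one case, and no wiring is possible. So it has one profile, with one slot, and $\lhd$ is equality at this type.

The type $o\to o$ has three profiles. They describe a function that enlarges its argument, a constant function, and the identity. For $n\ge2$, the construction below gives the numeral $\lambda fx.f^nx$ a slot when $f$ has the first profile. In the other two cases it gives wirings that do not depend on $n$.

**Proposition 5.** *Let the free variables of $M$ be among $z_1,\dots,z_r$, and give these variables profiles. There are a profile $\pi$ and a filling $F$ of $\pi$ such that:*

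1. *the terms filling the slots are anchored and long normal, with free variables among the $z_j^\gamma$;*
2. *$M\theta\lhd(\pi,F\theta)$ for every instance $\theta$ of $z_1,\dots,z_r$.*

*Proof.* We may assume that $M=\lambda y_1\dots y_m.\,hM_1\cdots M_q$ is long normal, and we argue by induction on its size.

Fix a case $\alpha$ and give $y_i$ the profile $\alpha_i$. The induction hypothesis, for the variables $\vec z,\vec y$, provides a profile $\gamma_j$ and a filling $F^j$ for each $M_j$. We define a term $T_\alpha$ of type $o$.

If $h$ is a constant, each $M_j$ has type $o$ and each $F^j$ is a single term. Put $T_\alpha=hF^1\cdots F^q$.

If $h$ is a variable, then $\gamma=(\gamma_1,\dots,\gamma_q)$ is a case of its type. The profile of $h$ specifies a list $U_\gamma$, whose members name slots of the $\gamma_j$. Let $V$ be the list of the terms with which the $F^j$ fill these slots.

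- If $\gamma$ is a slot of the profile of $h$, put $T_\alpha=h^\gamma\,V$.
- If $\gamma$ has the wiring $\lambda U_\gamma.S$, put $T_\alpha=S[V/U_\gamma]$.

In every case $T_\alpha$ is anchored by Proposition 1, and it stays so when we replace it with its long normal form. For every instance $\theta$ of $\vec z,\vec y$ we have $M_j\theta\lhd(\gamma_j,F^j\theta)$. It follows that
$$(hM_1\cdots M_q)\theta=T_\alpha\theta .\tag{2}$$
This is immediate when $h$ is a constant. When $h$ is a variable, it is Definition 7 applied to $h\theta$ in the case $\gamma$.

Let $U_\alpha$ list the variables of $Y_\alpha$ that occur in $T_\alpha$. Then $\lambda U_\alpha.T_\alpha$ is a long normal λI-term.

- If its weight is $0$, it is a linear combinator, and we take it as the wiring $K_\alpha$.
- If its weight is positive, it is anchored, since each of its subterms either lies in $T_\alpha$ or has at least the weight of the whole term. We make $\alpha$ a slot and fill it with this term.

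This defines $\pi$ and $F$ and proves the first claim. The second claim is (2). ∎

### 5.2 Terms over an arbitrary signature

Constants such as $\forall$ are dealt with by coding logical forms as trees.

**Theorem 2 (Statman [St80]; see [WWK17, Section 1]).** *For every type $\sigma$ over one base type $o$, there is a closed constant-free term $\Phi:\sigma\to(o\to o\to o)\to o\to o$ that is injective, modulo βη, on the closed constant-free terms of type $\sigma$.*

Let $\vec c$ list the constants of $\Delta$. For a closed term $M$ over $\Delta$, let $\widehat M$ be $\lambda\vec c.M$ with every base type replaced by $o$. This map is injective modulo βη on terms of a given type. Indeed, it preserves long normal forms, and a closed long normal form is determined by its type and its underlying untyped term.

For each type $\rho$, choose a suitable $\Phi_\rho$ by Theorem 2. For closed $N:\rho$, put
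$$\mathrm{code}(N)=\mathrm{nf}(\Phi_\rho\,\widehat N\ \mathsf{node}\ \mathsf{leaf}).$$
Two closed terms of the same type are equal if and only if they have the same code.

For each closed term $M$ over $\Delta$, apply Proposition 5 to $\widehat M$. We obtain a profile $\pi(M)$ and, for each of its slots $\gamma$, a closed anchored long normal term $M^\gamma$. We call these terms the *pieces* of $M$.

**Proposition 6.** *Let $R$ be a term over $\Delta$ with free variables among $x_1,\dots,x_n$, and let $\pi_1,\dots,\pi_n$ be profiles of the corresponding types. There is an anchored term $T(R,\vec\pi)$, with free variables among the $x_i^\gamma$, such that all closed terms $M_i$ with $\pi(M_i)=\pi_i$ satisfy:*

1. *$\mathrm{code}(R[\vec M])=T(R,\vec\pi)[M_i^\gamma/x_i^\gamma]_{i,\gamma}$;*
2. *if $x_i^\gamma$ occurs in $T(R,\vec\pi)$, then $\omega(M_i^\gamma)\le|\mathrm{code}(R[\vec M])|$.*

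*Proof.* Let $\rho$ be the type of $R$. After replacing the base types by $o$, form
$$R'=\Phi_\rho\,\big(\lambda\vec c.\,R[x'_1\vec c/x_1,\dots,x'_n\vec c/x_n]\big)\ \mathsf{node}\ \mathsf{leaf}.$$
Substituting $\widehat{M_i}$ for $x'_i$ in $R'$ gives $\mathrm{code}(R[\vec M])$. Apply Proposition 5 to $R'$, giving $x'_i$ the profile $\pi_i$ and naming its slot variables $x_i^\gamma$. Since $R'$ has type $o$, the filling is a single term $T(R,\vec\pi)$, and it satisfies the first claim.

The right-hand side of the first claim is anchored. It has $M_i^\gamma$ as a subterm whenever $x_i^\gamma$ occurs in $T(R,\vec\pi)$. Proposition 1 gives the second claim. ∎

Thus, once the profiles are known, a logical form depends only on pieces whose weight it bounds.

### 5.3 Compactness of higher-order matching

The following consequence is independent of grammars. Fix unknowns $x_1,\dots,x_n$ of arbitrary types. A *constraint* consists of a closed term $N$ and a possibly infinite set $\mathcal R$ of terms of the same type, with free variables among the unknowns. A tuple $\vec M$ of closed terms satisfies it when $R[\vec M]=N$ for some $R\in\mathcal R$. When $\mathcal R$ is a singleton, the constraint is a matching equation.

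**Theorem 3.** *Every infinite sequence of constraints has the same solutions as one of its finite initial segments.*

*Proof.* Suppose not. For each $\ell$, take a tuple $\vec M_\ell$ that satisfies the first $\ell$ constraints but not all of them. Pass to a subsequence along which the profiles $\vec\pi$ are constant. By Proposition 3, we may further assume that each of the finitely many pieces is either constant or has weight tending to infinity.

Consider any constraint $(\mathcal R,N)$. For large $\ell$ in the subsequence, $\vec M_\ell$ satisfies it through some $R$, and all its non-constant pieces have weight above $|\mathrm{code}(N)|$. By the second claim of Proposition 6, $T(R,\vec\pi)$ mentions only constant pieces. By the first claim, every tuple of the subsequence satisfies the constraint through the same $R$. These tuples therefore satisfy all the constraints, a contradiction. ∎

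It matters that $N$ is closed. Take unknowns $P,Q$ from Church numerals to Church numerals, and the equations $P\,\overline i=Q\,\overline i$ for $i\ge0$. Polynomials with natural coefficients are λ-definable, and $\prod_{i\le\ell}(X-i)$ is a difference of two of them. So no finite part of this system implies the rest.

## 6 An algorithm for learning from logical forms

The same algorithm serves for all our learnable classes. It proceeds by enumeration, in the tradition of [Go67, An80], and guards against overgeneralisation by comparing grammars on short sentences.

Each $\mathcal G(X,k)$ is a decidable set of grammars. Let $G_1,G_2,\dots$ be an effective enumeration of it.

**Definition 8 (the algorithm).** Given examples $e_1,\dots,e_n$, let $D=\{e_1,\dots,e_n\}$. Call $G_i$ *acceptable* when:

- $D\subseteq L(G_i)$, and
- there is no $j\le n$ with $D\subseteq L(G_j)$ and $L(G_j){\restriction}n\subsetneq L(G_i){\restriction}n$.

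Return the first acceptable $G_i$ with $i\le n$, or $G_1$ if there is none.

All these tests concern finite computable sets.

**Definition 9.** A class has property (S) when each of its languages $L$ admits an integer $\ell$ such that every language $L'$ of the class with $L'{\restriction}\ell=L{\restriction}\ell$ contains $L$.

Property (S) passes to subclasses. The algorithm does not need to know $\ell$.

## 7 Convergence of the algorithm

**Proposition 7.** *If $\mathcal G(X,k)$ has property (S), the algorithm learns it.*

*Proof.* Let $L$ be the target language, let $G_i$ be the first grammar that generates it, and let $\ell$ be given by (S). For large $n$ we have $n\ge i$, $n\ge\ell$ and $L{\restriction}\ell\subseteq D$.

Then $G_i$ is acceptable. Indeed, suppose that $D\subseteq L(G_j)$ and $L(G_j){\restriction}n\subsetneq L{\restriction}n$. These inclusions give $L(G_j){\restriction}\ell=L{\restriction}\ell$. Hence $L\subseteq L(G_j)$, which contradicts the strict inclusion.

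Now let $i'<i$. If $L\not\subseteq L(G_{i'})$, some example eventually excludes $G_{i'}$. Otherwise $L\subsetneq L(G_{i'})$, and $j=i$ excludes $G_{i'}$ for all large $n$. So the output is eventually $G_i$. ∎

**Proposition 8.** *The class $\mathcal G(\{\mathsf{Ord},\mathsf{Amb},\mathsf{Anch}\},k)$ has property (S).*

*Proof.* Suppose that (S) fails for $L$. For each $\ell$, choose a grammar $H_\ell$ in the class with $L(H_\ell){\restriction}\ell=L{\restriction}\ell$ and $L\not\subseteq L(H_\ell)$.

Define the *height* of an entry $(w,A,M)$ as $\max(\omega(M),\mathrm{val}(A^*))$. Each $H_\ell$ has at most $k|\Sigma|$ entries, which we number. Pass to a subsequence along which the number of entries is constant and the height of each numbered entry is either constant or tends to infinity. Let $H'_\ell$ consist of the entries of constant height.

The types of these entries have bounded order and valency, so they lie in a finite set. Their terms lie in a finite set by Proposition 3. A category $A$ has at most $\|A^*\|$ occurrences of base categories, each typed by a subexpression of $A^*$. Hence there are finitely many $H'_\ell$ up to renaming of base categories. Passing to a further subsequence, we may assume that they all generate the same language $L_0$.

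Let $(u,N)\in L$. For large $\ell$ in the subsequence, $H_\ell$ generates this pair, and its entries outside $H'_\ell$ have height above $|N|$. By Proposition 4 those entries are not used, so $(u,N)\in L_0$. Thus $L\subseteq L_0\subseteq L(H_\ell)$, a contradiction. ∎

The next proposition bounds neither the number of entries nor their terms.

**Proposition 9.** *For the class $\mathcal G(\{\mathsf{Ord},\mathsf{Val},\mathsf{Base}\},k)$ there is an integer $\ell_0$ with the following property: for every finite set $E$ of pairs, only finitely many languages $L$ of the class satisfy $L{\restriction}\ell_0\subseteq E$. In particular, the class has property (S).*

*Proof.* After renaming, the base categories belong to a fixed finite set. There are then finitely many possible typings and finitely many possible lexical categories.

The *item* of an entry $(w,A,M)$ is the triple $(w,A,\pi(M))$. The *outline* of a grammar consists of its typing and its set of items. The class has finitely many outlines.

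A *parse* in an outline is a sequence of its items $\iota_i=(w_i,A_i,\pi_i)$, for $1\le i\le n$, together with a deduction of $x_1:A_1,\dots,x_n:A_n\vdash R:\mathsf s$. Call a slot $\gamma$ *useful* for an item $\iota$ of the outline when, for some parse and some position $i$, we have $\iota_i=\iota$ and $x_i^\gamma$ occurs in $T(R,\vec\pi)$.

Choose one such parse for each outline, each item and each useful slot. There are finitely many choices to make. Let $\ell_0$ bound the lengths of the chosen parses.

The *digest* of a grammar $G$ consists of its outline and of the set of tuples
$$\big(\iota,\ (M^\gamma)_{\gamma\text{ useful for }\iota}\big),$$
where $(w,A,M)$ ranges over the entries of $G$ and $\iota$ is the item of that entry.

*The digest determines the language.* By the first claim of Proposition 6, a pair $(u,N)$ lies in $L(G)$ exactly when there are a parse with string $u$, and entries with its items, such that
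$$\mathrm{code}(N)=T(R,\vec\pi)[M_i^\gamma/x_i^\gamma]_{i,\gamma}.$$
Only useful slots occur on the right, so this condition depends only on the digest.

*Finitely many digests are possible when $L(G){\restriction}\ell_0\subseteq E$.* Let $b$ bound $|\mathrm{code}(N)|$ for the logical forms $N$ occurring in $E$. Take an entry $(w,A,M)$ of $G$ and a slot $\gamma$ useful for its item. In the parse chosen for this item and slot, put the entry at the distinguished position. At the other positions put any entries of $G$ with the required items.

This produces a pair in $L(G){\restriction}\ell_0$. The second claim of Proposition 6 gives $\omega(M^\gamma)\le b$. By Proposition 3, the tuples of the digest belong to a finite set that depends only on the outline and on $b$. This proves the finiteness statement.

Finally, given $L$, only finitely many other languages of the class agree with $L$ up to length $\ell_0$. Take $\ell\ge\ell_0$ large enough to distinguish $L$ from each of them. Then $L'{\restriction}\ell=L{\restriction}\ell$ implies $L'=L$. ∎

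**Theorem 4.** *Suppose that $X$ includes $\{\mathsf{Ord},\mathsf{Val},\mathsf{Base}\}$, or $\{\mathsf{Ord},\mathsf{Val},\mathsf{Amb}\}$, or $\{\mathsf{Ord},\mathsf{Amb},\mathsf{Anch}\}$. Then, for all $\Sigma$, $\Delta$ and $k$, the algorithm learns $\mathcal G(X,k)$ from sentences paired with logical forms.*

*Proof.* Propositions 9 and 8 give (S) in the first and third cases. In the second case a grammar has at most $k|\Sigma|$ lexical categories, each of bounded size. The class is therefore contained in $\mathcal G(\{\mathsf{Ord},\mathsf{Val},\mathsf{Base}\},k')$ for some $k'$, and has (S) as well. Apply Proposition 7. ∎

## 8 Limit points for the other classes

A set of restrictions not covered by Theorem 4 is contained in one of
$$\{\mathsf{Ord},\mathsf{Val},\mathsf{Anch}\},\quad\{\mathsf{Ord},\mathsf{Base},\mathsf{Anch}\},\quad\{\mathsf{Ord},\mathsf{Base},\mathsf{Amb}\},\quad\{\mathsf{Val},\mathsf{Base},\mathsf{Amb},\mathsf{Anch}\}.$$
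We give a limit point for each of these four sets. The words are $a,b,c,d,g$. The constants are $\mathbf c:t$ and $\mathbf a,\mathbf b,\mathbf d,\mathbf g:t\to t$. Base categories have type $t$ unless stated otherwise.

### 8.1 Unbounded ambiguity

**Proposition 10.** *For $k\ge2$, the classes defined by $\{\mathsf{Ord},\mathsf{Val},\mathsf{Anch}\}$ and by $\{\mathsf{Ord},\mathsf{Base},\mathsf{Anch}\}$ have a limit point.*

*Proof.* Consider the languages $\{(ca^m,\mathbf a^m\mathbf c):m\le n\}$. Their union is generated by $(c,\mathsf s,\mathbf c)$ and $(a,\mathsf s\backslash\mathsf s,\mathbf a)$.

In the first class, let $q_0=\mathsf s$. Use the entries $(c,q_i,\mathbf c)$ for $0\le i\le n$, and $(a,q_i\backslash q_{i-1},\mathbf a)$ for $1\le i\le n$.

In the second class, let $q^*=t\to t$ and use the entry $(a,q,\mathbf a)$. For each $m\le n$, give $c$ the category $(\cdots(\mathsf s/q)\cdots)/q$ with $m$ arguments, and the meaning $\lambda F_1\dots F_m.\,F_1(\cdots(F_m\mathbf c))$. ∎

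### 8.2 Rigid grammars with a hidden counter

For the other two classes we use, for $n\ge1$,
$$L_n=\big\{\big(c\,a^m g\,b^m d,\ \mathbf d(\mathbf b^m(\mathbf g(\mathbf a^m\mathbf c)))\big):m\le n\big\}.$$
Their union is generated by the following rigid anchored grammar, where $q^*=v^*=t\to t$:
$$(c,z,\mathbf c),\qquad(g,q,\mathbf g),\qquad(b,v,\mathbf b),$$
$$\big(a,\ (q/v)/q,\ \lambda QFx.\,F(Q(\mathbf ax))\big),\qquad\big(d,\ q\backslash(z\backslash\mathsf s),\ \lambda Qx.\,\mathbf d(Qx)\big).$$
Indeed, the strings of category $q$ are the $a^mgb^m$, with meanings $\lambda x.\,\mathbf b^m(\mathbf g(\mathbf a^mx))$. This grammar satisfies all five restrictions for $k=4$.

To generate $L_n$, we use one of two operations on categories:
$$A^+=p\backslash A\qquad\text{or}\qquad A^+=p/(A\backslash q).$$
For both, if $A,\Gamma\vdash B$ is derivable then so is $A^+,\Gamma\vdash B^+$. Write $A^{(i)}$ for the $i$-th iterate, and assign the categories
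$$c:z^{(n)},\qquad a:z^{(1)}\backslash z,\qquad g:z\backslash y,\qquad b:y\backslash y^{(1)},\qquad d:y^{(n)}\backslash\mathsf s.$$
They imitate a counter with the moves
$$z^{(i+1)}\xrightarrow{a}z^{(i)},\qquad z^{(i)}\xrightarrow{g}y^{(i)},\qquad y^{(i)}\xrightarrow{b}y^{(i+1)}.$$
The runs from $z^{(n)}$ to $y^{(n)}$ are labelled by the strings $a^mgb^m$ with $m\le n$. Each move corresponds to a derivable sequent, so every string of $L_n$ is a sentence. Conversely, every sentence consists of a string of category $y^{(n)}$ followed by $d$.

It remains to choose meanings and to exclude other sentences and readings. Below, $\xi$ and $\xi'$ range over $\{y,z\}$. Words stand for their categories, and their meanings are substituted into the terms. For $u\in\{a,b,g\}^*$ and $M:t$, we write $u\cdot M$ for the result of applying to $M$ the constants named by $u$, first letter first.

**Proposition 11.** *For $k\ge4$, the class defined by $\{\mathsf{Ord},\mathsf{Base},\mathsf{Amb}\}$ has a limit point. This remains true if either of the two conditions in Definition 3 is imposed alone.*

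*Proof.* Take $A^+=p\backslash A$. The meanings of $a$, $g$ and $d$ are $\lambda P.\,\mathbf a(PJ)$, $\mathbf g$ and $\lambda P.\,\mathbf d(PJ\cdots J)$, the last with $n$ copies of $J$. There are two variants.

| | $p^*$ | $J$ | meaning of $c$ | meaning of $b$ |
|---|---|---|---|---|
| λI-terms only | $t\to t$ | $\lambda x.x$ | $\lambda F_1\dots F_n.\,F_1(\cdots(F_n\mathbf c))$ | $\lambda xF.\,F(\mathbf bx)$ |
| no linear combinator | $t$ | $\mathbf c$ | $\lambda F_1\dots F_n.\,\mathbf c$ | $\lambda xF.\,\mathbf bx$ |

Both have order at most $3$ and four base categories.

Suppose that $j$ hypotheses $p$, followed by a string $v$ of words, derive $\xi$. We claim that $v=cu$ with $z^{(n)}\xrightarrow{u}\xi^{(j)}$, and that the term equals $u\cdot\mathbf c$ once $J$ is substituted for the $j$ hypotheses.

We use induction on the length of $v$. All arguments are taken on the left, so the head is the last word of $v$. Let $v'$ be the words before it. The only sequence of words and hypotheses that derives $p$ is a single hypothesis $p$.

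- If the head is $c$, then $v=c$, $j=n$ and $\xi=z$. The value is $\mathbf c$.
- If it is $a$, then $\xi=z$, and $j+1$ hypotheses followed by $v'$ derive $z$.
- If it is $g$, then $\xi=y$, and $j$ hypotheses followed by $v'$ derive $z$.
- If it is $b$, then $\xi=y$ and $j\ge1$, and $j-1$ hypotheses followed by $v'$ derive $y$.

In the last three cases the run given by the induction hypothesis extends by one move, and the value receives the constant $\mathbf a$, $\mathbf g$ or $\mathbf b$ respectively. This proves the claim. Taking $\xi=y$ and $j=n$ shows that the grammar generates exactly $L_n$. ∎

If we take $J=\mathbf a$ in the first variant, the grammars become anchored and keep their strings. So the class $\mathcal G(\{\mathsf{Ord},\mathsf{Amb},\mathsf{Anch}\},4)$, which is learnable from logical forms, is not learnable from strings.

**Proposition 12.** *For $k\ge5$, the class defined by $\{\mathsf{Val},\mathsf{Base},\mathsf{Amb},\mathsf{Anch}\}$ has a limit point.*

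*Proof.* Take $A^+=p/(A\backslash q)$. Write $\langle M\rangle=\lambda\kappa.\kappa M$, and $\langle M\rangle^i$ for the $i$-th iterate. Let $D_0=\mathbf d$ and $D_{i+1}=\lambda P.\,PD_i$, so that $D_n\langle M\rangle^n=\mathbf dM$. The meanings are
$$c:\langle\mathbf c\rangle^n,\qquad a:\lambda P.\,P\mathbf a,\qquad g:\mathbf g,\qquad b:\lambda x.\langle\mathbf bx\rangle,\qquad d:D_n.$$
They are anchored, the valency is at most $2$, and there are five base categories.

A string of category $\xi^{(j)}$ begins with $c$. Indeed, its head is either $c$, which must then come first, or one of $a,g,b$. In the latter case a shorter non-empty prefix has a category of the same form, and we conclude by induction.

Next, suppose that $h:\xi^{(i)},u\vdash R:\xi'^{(j)}$, where $u$ is a possibly empty string of words. We claim that
$$\xi^{(i)}\xrightarrow{u}\xi'^{(j)}\qquad\text{and}\qquad R[\langle M\rangle^i/h]=\langle u\cdot M\rangle^j\quad\text{for all }M:t.$$
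We use induction on the long normal deduction.

Let $j=0$. If the head is $h$, then $i=0$, $\xi=\xi'$ and $u$ is empty. Otherwise the head is the last word of $u$, and is $a$ or $g$. The claim then follows from the induction hypothesis for its argument.

Let $j>0$. The deduction introduces $\kappa:\xi'^{(j-1)}\backslash q$ on the right and derives $p$. The head cannot be an occurrence of $c$, since $c$ takes no left argument. So it is $h$ or an occurrence of $b$. In both cases its right argument introduces a hypothesis $h'$ on the left and derives $q$, and the only possible head for $q$ is $\kappa$.

- *The head is $h$.* Then $i>0$, and we obtain $h':\xi^{(i-1)},u\vdash R':\xi'^{(j-1)}$, with $R=\lambda\kappa.\,h(\lambda h'.\kappa R')$. Raise the run for $R'$ by one level. For the meaning, $R[\langle M\rangle^i/h]=\langle R'[\langle M\rangle^{i-1}/h']\rangle$.
- *The head is $b$, with $u=u_1bu_2$.* We obtain $h:\xi^{(i)},u_1\vdash R_1:y$ and $h':y,u_2\vdash R_2:\xi'^{(j-1)}$, with $R=\langle R_2[\mathbf bR_1/h']\rangle$. Follow the run for $R_1$, then the move $b$, then the run for $R_2$ raised by one level.

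In both cases the induction hypothesis gives the required value, and the claim is proved. Applying it with the initial $c$ in the place of $h$ shows that the grammar generates exactly $L_n$. ∎

**Theorem 5.** *Let $X$ include none of the three sets of Theorem 4. With the above vocabulary and signature, and for every $k\ge5$, no function learns $\mathcal G(X,k)$ from sentences paired with logical forms.*

*Proof.* The class contains one of the classes of Propositions 10, 11 and 12. Apply Theorem 1. ∎

### 8.3 Two conventions that matter

*Lambek's restriction is needed in Proposition 8.* Allow empty antecedents, and use categories like those of Foret and Le Nir [FL02]. Take the entries $(a,p/p,\mathbf a)$ and $(b,q/q,\mathbf b)$. Let $c$ return $\mathsf s$ after $2n$ right arguments, alternately $p/p$ and $q/q$, with meaning $\lambda F_1\dots F_{2n}.\,F_1(\cdots(F_{2n}\mathbf c))$.

The sentences are the $cw_1\cdots w_m$ with $w_1\cdots w_m\in(a^*b^*)^n$, and their meanings are $\mathbf w_1(\cdots(\mathbf w_m\mathbf c))$. The union of these languages is obtained by giving both $a$ and $b$ the category $p/p$, and using the entry $(c,\mathsf s/(p/p),\lambda F.F\mathbf c)$. All these grammars are rigid, anchored and of order $2$.

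*Logical forms cannot be replaced by truth conditions.* Suppose that meanings are given only up to logical equivalence. Use the Boolean connectives and constants $P:e\to t$, $f:e\to e$ and $0:e$. With $q^*=e\to t$, take the entries
$$(b,q,P),\qquad\big(a,\ q/q,\ \lambda Qx.\,\neg Px\wedge Q(fx)\big),$$
$$(c,\ \mathsf s/q,\ \lambda Q.\,\bot\wedge Q0),\qquad(c,\ \mathsf s/q,\ \lambda Q.\,\psi\wedge Q0).$$
Let $\varphi_i$ say that $i$ is the least integer with $P(f^i0)$. These formulae are satisfiable and pairwise incompatible. The sentence $ca^ib$ has the meanings $\bot$ and $\psi\wedge\varphi_i$.

The choices $\psi=\varphi_0\vee\cdots\vee\varphi_n$ give a strictly increasing chain of languages, and $\psi=\top$ gives their union. All five restrictions hold with $k=2$. So a finite stock of categories does not by itself ensure learnability: Proposition 9 depends on βη-equality.

## 9 Conclusion and possible extensions

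Proof frames can be replaced with logical forms, and the learner then acquires a lexical semantics along with the syntax. Theorems 4 and 5 determine exactly which combinations of the five restrictions allow this. Lambek's ban on empty antecedents is usually justified by overgeneration. Here it has a second role: together with its semantic counterpart, it lets the size of a meaning bound the hypothetical reasoning behind it.

The first two cases of Theorem 4 use very little about the calculus. Each sequence of categories must determine a finite computable set of terms, independent of the lexical meanings. These cases therefore hold for the non-associative and commutative calculi, and with empty antecedents.

They also hold for the grammars with product of [BR13], when the product is interpreted by surjective pairing. Every type is then isomorphic to a product of product-free types. An entry carries a tuple of terms, its item carries a tuple of profiles, and the proof of Proposition 9 is unchanged. We have not extended the third case to the product, because projections discard information and anchoring would need a different definition.

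Two limitations remain. The algorithm is an enumeration, and we make no claim about its efficiency. The examples are also exact, whereas a child must choose among several candidate meanings. Section 8.3 shows that arbitrary logical equivalence is too coarse. It would be useful to know which weaker identifications, such as associativity and commutativity of conjunction, preserve learnability.
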